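\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\supp}{\operatorname{supp}}

\title{Controllability of the solution set of quasi-variational inequalities
and the cost of uniqueness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider obstacle-type quasi-variational inequalities for the Dirichlet Laplacian with an increasing, continuous and bounded obstacle map $\Phi$. It is shown that the load can steer the entire solution set, in $L^2$, to any feasible state, for every admissible shift of $\Phi$, if and only if $\Phi-\mathrm{Id}$ is injective. For obstacle maps that depend regularly on the gap between state and obstacle, such as those of thermoforming with a fixed rim, the load can be chosen so that the solution is unique. No smallness condition is needed. For this class in two dimensions, and for regular targets with positive gap, we determine the cost of doing so. With control weight $\lambda$, loads $|f|\le F$ and $\tau=\max\{\lambda^{1/4},F^{-1/2}\}$, the optimal value is either $O(\lambda)$ or of exact order $\tau^2|\log\tau|$. For loads $0<\nu\le f\le F$ the latter order becomes $|\log\tau|^{-2}$, provided that the load of the target exceeds $\nu$ by an explicit margin.
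\end{abstract}

\section{Introduction}

Quasi-variational inequalities (QVIs) of obstacle type describe situations in which a constraint reacts to the state that it constrains. They occur in impulse control \cite{BL} and in thermoforming, where a membrane is pressed against a mould that deforms under heat \cite{AHR19}. For a given load $f$ there may be many solutions. If the obstacle map $\Phi$ is increasing, they lie between a minimal solution $\m(f)$ and a maximal solution $\M(f)$; see \cite{Tartar}.

In a manufacturing process this multiplicity is a defect. Alphonse, Hinterm\"uller and Rautenberg \cite{AHR20} proposed to remove it by control. Given a target $y_d$, they minimize
\begin{equation}\label{eq:J}
J_\lambda(f):=\tfrac12\|\M(f)-\m(f)\|_{L^2}^2+\tfrac12\|\m(f)-y_d\|_{L^2}^2+\tfrac\lambda2\|f\|^2
\end{equation}
over loads $0<\nu\le f\le F$, in the expectation that the first two terms become small with $\lambda$. This raises two questions. Can the load force a QVI to have a single solution close to a prescribed state? If it can, what does this cost?

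So far, the analysis of \eqref{eq:J} has concentrated on the stability of $\m$ and $\M$. Continuity was proved in \cite{AHR20} under the condition $\Phi(ty)\le t\Phi(y)$ for $t>1$. Christof and Wachsmuth \cite{CW} improved this to local Lipschitz continuity and obtained directional derivatives of $\M$ for concave $\Phi$. In \cite{AHRW}, Lipschitz stability, differentiability and stationarity conditions are derived when $\Phi$ has a small Lipschitz constant near the extremal solutions. Global smallness gives uniqueness for every load \cite{W}, while a generalized thermoforming problem with several solutions is constructed in \cite{ACHP}. To our knowledge, neither of the two questions has been studied.

We address both for the Dirichlet Laplacian. The first is decided by the \emph{gap} $\Phi(y)-y$. For increasing, continuous and bounded $\Phi$ with fixed boundary values (Assumption~\ref{as:1}), Theorem~\ref{thm:control} shows that the solution set can be steered to every feasible state, for every admissible shift of $\Phi$, exactly when the gap determines the state. Here the loads are unconstrained. If $\Phi$ depends regularly on the gap (Assumption~\ref{as:2}), the solution can be made unique. This covers thermoforming with a fixed rim and arbitrarily strong coupling. For the same class, Theorem~\ref{thm:rigid} shows that $\m$ and $\M$ are both continuous on the uniformly positive loads only if they coincide there. Thus the first term in \eqref{eq:J} vanishes identically for such problems under the homogeneity condition of \cite{AHR20}, and a different approach is needed when it does not.

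The second question is answered in Theorem~\ref{thm:cost}, for the same class in two dimensions, with the $L^2$ control norm and for regular targets with positive gap. A condition on $\m$ divides these targets into two types. For the first type the optimal value is $O(\lambda)$. For the second type, and loads of arbitrary sign and size, it has the exact order $\sqrt\lambda\,|\log\lambda|$. If the loads must be at least $\nu$, the order is $|\log\lambda|^{-2}$, provided that the load of the target exceeds $\nu$ by a sufficient margin. Without any margin the value stays away from zero. The theorem also gives the sharp dependence on the upper bound $F$.

The controls that we construct pin the membrane to the mould on many tiny discs. These are almost invisible in $L^2$, but together they act like a spring between membrane and mould, so that a fixed load has the effect of a feedback. We also prove that, for targets of the second type, such spikes cannot be avoided. The effect of small holes on the Laplacian is classical \cite{RT,CM}, and Lemma~\ref{lem:pins} adapts the test functions of Cioranescu and Murat \cite{CM}. In the control of the obstacle problem, perforations have been used to describe normal cones and generalized derivatives \cite{HW,RW}, and prescribed perforations are studied in \cite{Str}. Taking the gap as the unknown is also a known device; see \cite[Section 3]{W}.

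Section~\ref{sec:setting} contains the setting and the control problem, and section~\ref{sec:thermo} the thermoforming model. In section~\ref{sec:pressure} we derive a uniqueness criterion in terms of the contact pressure. Controllability and stability are treated in section~\ref{sec:control}. Concentrated loads are analyzed in section~\ref{sec:pins}, which leads to the optimal values in section~\ref{sec:cost}.

\subsection*{Notation}
The set $\Omega\subset\mathbb R^N$ is a bounded, connected, smooth domain. We put $H=L^2(\Omega)$ with inner product $(\cdot,\cdot)$, $V=H_0^1(\Omega)$ with $\|v\|_V=\|\nabla v\|_H$, and $A=-\Delta:V\to V'$. The duality pairing is $\langle\cdot,\cdot\rangle$, and $v^\pm=\max\{\pm v,0\}$. The mean of $v$ over the ball $B_s(x)$ is $[v]_{x,s}$. Generic positive constants are denoted by $c$ and $C$.

\section{A control problem for the solution set}\label{sec:setting}

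\subsection{Preliminaries}
For $f\in V'$ and $\psi\in H^1(\Omega)$ with non-negative trace, let $S(f,\psi)$ be the unique $y\in V$ such that
\[
y\le\psi,\qquad \langle Ay-f,v-y\rangle\ge0\quad\text{for all }v\in V\text{ with }v\le\psi .
\]
We use the following standard facts; see \cite[Chapters 4 and 5]{Rod}. One has $S(f,\psi)\le A^{-1}f$, and $\|S(f,\psi_1)-S(f,\psi_2)\|_V\le\|\psi_1-\psi_2\|_V$ if the obstacles have the same trace. For constants $\delta\ge0$,
\begin{equation}\label{eq:comp}
f_1\le f_2,\quad \psi_1\le\psi_2+\delta\quad\Longrightarrow\quad S(f_1,\psi_1)\le S(f_2,\psi_2)+\delta .
\end{equation}
If $f\in H$ and $\psi\in H^2(\Omega)$, then $S(f,\psi)\in H^2(\Omega)$ and the Lewy--Stampacchia inequality holds:
\begin{equation}\label{eq:LS}
\min\{f,-\Delta\psi\}\le AS(f,\psi)\le f .
\end{equation}

The next assumption is in force throughout.

\begin{assumption}\label{as:1}
The map $\Phi:H\to H^1(\Omega)$ is continuous and increasing, and its range is bounded. All functions $\Phi(y)$ have the same non-negative trace.
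\end{assumption}

We define the gap map, the set of admissible gaps and a constant by
\begin{gather*}
\Gamma(y):=\Phi(y)-y,\qquad \W:=\{w\in\Phi(0)+V:w\ge0\},\\
K:=1+\sup_{y_1,y_2\in H}\|\Phi(y_1)-\Phi(y_2)\|_V .
\end{gather*}
Schauder's fixed point theorem, applied to $y\mapsto\Phi(y)-w$, shows that $\Gamma:H\to H$ is surjective. If $\Gamma(y)\in\W$, then $y\in V$.

Several results require that the obstacle respond to the state through the gap.

\begin{assumption}\label{as:2}
The trace of $\Phi$ is smooth, and $-\Delta\Phi(y)=\NN(\Gamma(y))$ for all $y\in H$, where
\begin{itemize}
\item[(i)] $\NN:H\to H$ is Lipschitz continuous with some constant $L>0$;
\item[(ii)] $\|\NN(w)\|_{L^\infty}\le C_0$ for all $w\in H$;
\item[(iii)] $\NN:C(\overline\Omega)\to L^\infty(\Omega)$ is continuous.
\end{itemize}
\end{assumption}

The size of $L$ is not restricted. Under Assumption~\ref{as:2} we have $\|\Phi(y_1)-\Phi(y_2)\|_V\le C\|\Gamma(y_1)-\Gamma(y_2)\|_H$, and hence
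\begin{equation}\label{eq:inv}
\|y_1-y_2\|_H\le C\|\Gamma(y_1)-\Gamma(y_2)\|_H .
\end{equation}
The same estimate holds in the norm of $V$ for $y_1,y_2\in V$. In particular, $\Gamma$ is a homeomorphism of $H$. The range of $\Phi$ is bounded in $W^{2,p}(\Omega)$ for every $p<\infty$, so $\Phi:H\to C(\overline\Omega)$ is continuous.

\subsection{Problem formulations}
\noindent\textbf{Problem $(\mathrm{P_{QVI}})$}: Given $f\in V'$, find $y\in V$ with $y=S(f,\Phi(y))$.

\medskip
Let $\Q(f)$ be the set of solutions. A state $y\in V$ belongs to $\Q(f)$ if and only if its \emph{gap} $w=\Gamma(y)$ and its \emph{contact pressure} $\xi=f-Ay$ satisfy
\begin{equation}\label{eq:gapVI}
w\in\W,\qquad\langle\xi,k-w\rangle\ge0\quad\text{for all }k\in\W .
\end{equation}
In particular $\xi\ge0$. Under Assumption~\ref{as:2},
\begin{equation}\label{eq:load}
f=\xi+\NN(w)+\Delta w .
\end{equation}
If moreover $f\in H$, then $\xi=0$ a.e.\ on $\{w>0\}$ and $\Delta w=0$ a.e.\ on $\{w=0\}$.

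By Schauder's theorem, $\Q(f)$ is non-empty and compact in $H$. We call $v\in H$ a supersolution if $S(f,\Phi(v))\le v$. The same theorem, applied on $\{y\le v\}$, gives a solution below every supersolution. Since the minimum of two solutions is a supersolution, a minimizer of $\int_\Omega y$ over $\Q(f)$ is the least element $\m(f)$ of $\Q(f)$, and
\begin{equation}\label{eq:super}
\m(f)\le v\quad\text{for every supersolution }v .
\end{equation}
In particular, $\m$ is increasing. The greatest element $\M(f)$ is obtained in the same way.

\begin{definition}
A state $y_d\in V$ is \emph{feasible} if $y_d\le\Phi(y_d)$. It is \emph{enforceable} if there are $f_n\in H$ such that $\m(f_n)\to y_d$ and $\M(f_n)\to y_d$ in $H$.
\end{definition}

Every enforceable state is feasible. The associated optimization problem is the following.

\medskip
\noindent\textbf{Problem $(\mathbb P)$}: Given $y_d$, $\lambda\ge0$, $\nu>0$ and $F\in(0,\infty]$, let $J_\lambda$ be as in \eqref{eq:J} with $\|f\|=\|f\|_H$. Determine
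\begin{align*}
j_\pm(\lambda,F)&:=\inf\{J_\lambda(f):f\in H,\ |f|\le F\},\\
j_+(\lambda,F)&:=\inf\{J_\lambda(f):f\in H,\ \nu\le f\le F\}.
\end{align*}
The constraints in $j_+$ are those of \cite{AHR20}, while $j_\pm$ also allows suction. We do not need, or claim, that these infima are attained.

\begin{definition}\label{def:target}
Let Assumption~\ref{as:2} hold. A target $y_d\in V$ is \emph{regular} if $f_d:=Ay_d\in L^\infty(\Omega)$ and $d:=\Gamma(y_d)>0$ in $\Omega$. A regular target is \emph{contested} if there is a constant $\varepsilon>0$ for which the inequality $\m(f_d+\varepsilon)\ge y_d$ fails.
\end{definition}

For a regular target, $d\in C^1(\overline\Omega)$, $\Delta d\in L^\infty(\Omega)$ and $y_d=\M(f_d)$. It is contested when a competing solution survives a small increase of the load.

\section{An example of application: thermoforming}\label{sec:thermo}

In the model of \cite{AHR19,AHR20}, $y$ is the position of the membrane, $z$ is the temperature of the mould, and $\Phi(y)$ is its shape. We consider it in the form
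\begin{equation}\label{eq:thermo}
\Phi(y)=\Phi_0+\alpha z,\qquad -\Delta z+z=\gamma(\Phi_0+\alpha z-y)\ \text{ in }\Omega,\qquad\partial_nz=0\ \text{ on }\partial\Omega .
\end{equation}
The heat transfer law $\gamma:\mathbb R\to\mathbb R$ is bounded, Lipschitz and non-increasing. The functions $\Phi_0$ and $\alpha\ge0$ are smooth on $\overline\Omega$. On $\partial\Omega$ we require $\Phi_0\ge0$ and $\alpha=0$, so that the rim of the mould is fixed.

\begin{prop}\label{prop:thermo}
The map \eqref{eq:thermo} satisfies Assumptions~\ref{as:1} and~\ref{as:2}, with $L$ independent of $\Phi_0$.
\end{prop}

\begin{proof}
The equation for $z$ is strongly monotone and therefore uniquely solvable. Testing the difference of two equations with $z_1-z_2$ gives $\|z_1-z_2\|_{H^1}\le C\|y_1-y_2\|_H$. Testing with $(z_1-z_2)^+$ shows that $y_1\le y_2$ implies $z_1\le z_2$.

Let $B=-\Delta+1$ with Neumann conditions, and let $w=\Gamma(y)$. Then $z=B^{-1}\gamma(w)$ and
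\[
-\Delta\Phi(y)=-\Delta\Phi_0+\alpha(\gamma(w)-z)-2\nabla\alpha\cdot\nabla z-z\Delta\alpha=:\NN(w).
\]
The remaining properties follow because $B^{-1}$ is bounded from $H$ to $H^1(\Omega)$ and from $L^\infty(\Omega)$ to $C^1(\overline\Omega)$.
\end{proof}

\section{Contact pressure and uniqueness}\label{sec:pressure}

A solution that is pressed firmly against the obstacle restricts all other solutions. The first lemma makes this precise.

\begin{lem}[\textsc{Pressure inequality}]\label{lem:basic}
Let $y_i\in\Q(f_i)$ have gap $w_i$ and pressure $\xi_i$, $i=1,2$, and put $v=w_2-w_1\in V$. Then
\begin{equation}\label{eq:basic}
\|v\|_V^2+\langle\xi_1,|v|\rangle\le\langle A(\Phi(y_2)-\Phi(y_1))+f_1-f_2,v\rangle .
\end{equation}
In particular, $\|f_1-f_2\|_{V'}\le1$ implies $\|v\|_V\le K$ and $\langle\xi_1,|v|\rangle\le K^2$.
\end{lem}

\begin{proof}
Since $w_1\pm v^-\in\W$, \eqref{eq:gapVI} gives $\langle\xi_1,v^-\rangle=0$, so $\langle\xi_1,v\rangle=\langle\xi_1,|v|\rangle$. It also gives $\langle\xi_2,v\rangle\le0$. Now test the identity
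\[
\xi_2-\xi_1=Av-A(\Phi(y_2)-\Phi(y_1))+f_2-f_1
\]
with $v$. For the last assertion, note that the right-hand side of \eqref{eq:basic} is at most $K\|v\|_V$.
\end{proof}

\begin{lem}[\textsc{Uniqueness criterion}]\label{lem:unique}
Suppose that the following hold:
\begin{itemize}
\item[(i)] $\Phi$ satisfies Assumption~\ref{as:2}.
\item[(ii)] For some $\delta\in(0,1]$, the pressure $\xi$ of some $y\in\Q(f)$ satisfies
\begin{equation}\label{eq:clamp}
K^2+\langle\xi,|v|\rangle-L\|v\|_H^2\ge\delta K^2\qquad\text{whenever }\|v\|_V=K .
\end{equation}
\end{itemize}
Then $\Q$ is single-valued and Lipschitz continuous into $V$ on a ball around $f$ in $V'$. The radius and the Lipschitz constant depend only on $\delta$, $K$, $L$ and $\Omega$.
\end{lem}

\begin{proof}
If $0<\|v\|_V\le K$, apply \eqref{eq:clamp} to $tv$ with $t=K/\|v\|_V\ge1$, and use $t\le t^2$. This gives
\[
\|v\|_V^2+\langle\xi,|v|\rangle-L\|v\|_H^2\ge\delta\|v\|_V^2 .
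\]
Let $\|f'-f\|_{V'}\le1$ and $y'\in\Q(f')$, and take $v=\Gamma(y')-\Gamma(y)$. The right-hand side of \eqref{eq:basic} is at most $L\|v\|_H^2+\|f'-f\|_{V'}\|v\|_V$. Hence $\delta\|v\|_V\le\|f'-f\|_{V'}$, and the pressure $\xi'$ of $y'$ satisfies
\[
\|y'-y\|_V+\|\xi'-\xi\|_{V'}\le C\delta^{-1}\|f'-f\|_{V'} .
\]
Therefore, for $f'$ in a small ball of radius at most $1/2$ around $f$, the pressure $\xi'$ satisfies \eqref{eq:clamp} with $\delta/2$. Repeating the estimate with $(f',y')$ in place of $(f,y)$ compares any two solutions for loads in this ball.
\end{proof}

\section{Controllability and stability results}\label{sec:control}

We call $\psi\in H^1(\Omega)$ an \emph{admissible shift} if $\Phi(\cdot)+\psi$ has non-negative trace. In \eqref{eq:thermo}, this amounts to moving the obstacle by $\psi$.

\begin{thm}[\textsc{Controllability of the solution set}]\label{thm:control}
Under Assumption~\ref{as:1}, the following are equivalent:
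\begin{itemize}
\item[(i)] $\Phi-\mathrm{Id}$ is injective on $V$.
\item[(ii)] For every admissible shift $\psi$, every feasible state of the QVI with obstacle map $\Phi+\psi$ is enforceable.
\end{itemize}
Under Assumption~\ref{as:2}, (i) holds. In that case, for every feasible $y_d$ there are $f_n\in H$ with $\Q(f_n)=\{y_n\}$ and $y_n\to y_d$ in $H$, and $\Q$ is single-valued and Lipschitz continuous near each $f_n$ in $V'$.
\end{thm}

\begin{proof}
Step 1: \emph{(i) implies (ii).} A shift preserves (i) and Assumption~\ref{as:1}, so we may take $\psi=0$. Let $y_d$ be feasible and $d=\Gamma(y_d)\in\W$.

There are $0\le p_n\in C_c^\infty(\Omega)$ with $|\supp p_n|\to0$ and $p_n\to1$ in $V'$. Indeed, let $\theta$ be a cutoff function that equals one on most of $\Omega$. Let $p\ge0$ be smooth and periodic, with mean one, and supported on a small fraction of its period. Then $\theta(x)p(kx_1)\to\theta$ weakly in $H$, hence strongly in $V'$, as $k\to\infty$. A diagonal choice gives $p_n$.

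Choose $\chi_n\in C_c^\infty(\Omega)$ with $0\le\chi_n\le1$, $\chi_n=1$ on $\supp p_n$ and $|\supp\chi_n|\to0$. Then $w_n=(1-\chi_n)d$ lies in $\W$ and tends to $d$ in $H$. Take $\bar y_n\in V$ with $\Gamma(\bar y_n)=w_n$, and set $g_n=A\bar y_n+np_n$. Since $p_nw_n=0$, \eqref{eq:gapVI} shows that $\bar y_n\in\Q(g_n)$, with pressure $np_n$.

Pick any $f_n\in H$ with $\|f_n-g_n\|_{V'}\le1$ and any $y_n\in\Q(f_n)$. By Lemma~\ref{lem:basic}, the function $v_n=\Gamma(y_n)-w_n$ satisfies $\|v_n\|_V\le K$ and
\[
\|v_n\|_{L^1}\le\langle p_n,|v_n|\rangle+K\|1-p_n\|_{V'}\le K^2/n+K\|1-p_n\|_{V'}\to0 .
\]
Thus $\Gamma(y_n)\to d$ in $H$. The sequence $y_n=\Phi(y_n)-\Gamma(y_n)$ is then relatively compact in $H$. Each of its limit points has gap $d$, hence lies in $V$, and equals $y_d$ by (i). This applies in particular to $y_n=\m(f_n)$ and $y_n=\M(f_n)$.

Step 2: \emph{(ii) implies (i).} Suppose that $\Gamma(y_1)=\Gamma(y_2)$ for distinct $y_1,y_2\in V$, labelled so that $y_2\le y_1$ fails. The shift $\psi=-\Gamma(y_1)$ is admissible, and $\Phi(y_i)+\psi=y_i$ for $i=1,2$. For the shifted QVI, $y_2$ is feasible and $y_1$ is a supersolution for every load. By \eqref{eq:super} every minimal solution lies below $y_1$, so $y_2$ is not enforceable.

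Step 3: \emph{Uniqueness.} Under Assumption~\ref{as:2}, (i) follows from \eqref{eq:inv}. Let $\|v\|_V=K$. Either $L\|v\|_H^2\le K^2/2$, or, by the compactness of $V\hookrightarrow H$, $\|v\|_{L^1}\ge c$ with $c>0$ independent of $v$. In the second case, for large $n$,
\[
\langle np_n,|v|\rangle\ge n(c-K\|1-p_n\|_{V'})\ge L\|v\|_H^2 .
\]
So $np_n$ satisfies \eqref{eq:clamp} with $\delta=1/2$ for large $n$. It remains to choose $f_n$ inside the ball around $g_n$ given by Lemma~\ref{lem:unique}.
\end{proof}

Multiplicity that is not already present in $\Phi-\mathrm{Id}$ can therefore be removed. The next result shows that, under Assumption~\ref{as:2}, it is also incompatible with stability. Let $\mathcal U=\{f\in L^\infty(\Omega):\operatorname{ess\,inf}f>0\}$, equipped with the $L^\infty$ norm.

\begin{thm}[\textsc{Stability implies uniqueness}]\label{thm:rigid}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold. If $\m,\M:\mathcal U\to H$ are both continuous, then $\m=\M$ on $\mathcal U$. This is the case if $\Phi\ge0$ and $\Phi(ty)\le t\Phi(y)$ for all $t>1$ and $y\ge0$.
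\end{thm}

\begin{proof}
The set $\mathcal U_0=\{f\in\mathcal U:\m(f)=\M(f)\}$ is closed in the connected set $\mathcal U$. We show that it is open and non-empty.

Define $\sigma_\m(f)=f-\NN(\Gamma(\m(f)))$, and $\sigma_\M$ likewise. By \eqref{eq:LS}, the gaps that belong to a bounded set of loads are bounded in every $W^{2,p}(\Omega)$, $p<\infty$, and so are relatively compact in $C(\overline\Omega)$. Hence $\sigma_\m$ and $\sigma_\M$ are continuous compact perturbations of the identity in $L^\infty(\Omega)$.

If two solutions satisfy $f_1-\NN(w_1)=f_2-\NN(w_2)$, then \eqref{eq:basic} gives $w_1=w_2$, and so $f_1=f_2$. It follows that $\sigma_\m$ is injective and that $\mathcal U_0=\sigma_\M^{-1}(\sigma_\m(\mathcal U))$. By Schauder's theorem on invariance of domain \cite{GD}, an injective continuous compact perturbation of the identity on an open subset of a Banach space has open range. Thus $\mathcal U_0$ is open.

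Now let $f\equiv P>C_0$, and let $w$ be the gap of a solution. By \eqref{eq:load}, $\Delta w\ge(P-C_0)\mathbf 1_{\{w>0\}}$. So $w$ is bounded by the maximum of its trace, and
\[
(P-C_0)\int_{\{w>0\}}\theta\le\int_\Omega w\Delta\theta\le C(\theta)\qquad\text{for }0\le\theta\in C_c^\infty(\Omega).
\]
Hence $|\{w>0\}|\to0$ as $P\to\infty$, uniformly over all solutions. For large $P$, the difference $v$ of two gaps therefore satisfies $L\|v\|_H^2\le\frac12\|v\|_V^2$, by the H\"older and Sobolev inequalities. But \eqref{eq:basic} gives $\|v\|_V^2\le L\|v\|_H^2$. So $v=0$ and $P\in\mathcal U_0$.

Under the conditions of the last assertion, $\m$ and $\M$ are locally Lipschitz continuous from $\mathcal U$ to $H$ by \cite[Theorem 3.2]{CW}; continuity goes back to \cite{AHR20}.
\end{proof}

\section{Concentrated loads}\label{sec:pins}

In this section Assumption~\ref{as:2} holds and $y_d$ is a regular target. We first show that spikes are necessary, and then construct them efficiently.

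We say that $u_n^+\to0$ \emph{locally in capacity} if, for every compact $E\subset\Omega$ and every $\eta>0$, there are functions $0\le\zeta_n\le1$ with $\zeta_n\to0$ in $H^1(\Omega)$ and $\zeta_n=1$ a.e.\ on $E\cap\{u_n>\eta\}$.

\begin{lem}[\textsc{Necessity of spikes}]\label{lem:spikes}
Let $y_d$ be contested, $f_n\in H$, and $u_n:=\m(f_n)-y_d\to0$ in $H$. Then $u_n^+$ does not tend to zero locally in capacity. In particular, $u_n$ tends to zero neither in $V$ nor uniformly.
\end{lem}

\begin{proof}
Suppose that $u_n^+\to0$ locally in capacity. Let $y_n=\m(f_n)$ have gap $w_n$ and pressure $\xi_n\in H$. Note that $w_n\to d$ in $H$.

Step 1: \emph{If $\psi$ is in the range of $\Phi$, then $S(f_n,\psi)\to S(f_d,\psi)$ in $H$.} By \eqref{eq:load}, the function $v_n=\psi-S(f_n,\psi)-w_n$ minimizes
\[
I_n(v)=\tfrac12\|v\|_V^2+(\xi_n,v)-(b_n,v)\qquad\text{over }v\in V,\ v\ge-w_n ,
\]
where $b_n=-\Delta\psi-\NN(w_n)$ tends to $b=-\Delta\psi-\NN(d)$ in $H$. Likewise, $v_*=\psi-S(f_d,\psi)-d$ is the unique minimizer of $I(v)=\frac12\|v\|_V^2-(b,v)$ over $v\in V$, $v\ge-d$. We have $(\xi_n,v_n)\ge0$ by \eqref{eq:gapVI}, and $I_n(v_n)\le I_n(0)=0$. So $v_n$ is bounded in $V$. Along a subsequence, $v_n\rightharpoonup\bar v\ge-d$ and $I(\bar v)\le\liminf I_n(v_n)$.

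Let $v$ be Lipschitz with compact support $E\subset\Omega$, and let $v\ge-td$ for some $t\in(0,1)$. Take $\zeta_n$ for $E$ and $\eta=\frac12(1-t)\min_Ed$. We have
\[
d-w_n=u_n-(\Phi(y_n)-\Phi(y_d)),
\]
and $\Phi(y_n)\to\Phi(y_d)$ uniformly. Thus $w_n\ge td>0$ on $E\cap\{u_n\le\eta\}$ for large $n$. It follows that $(1-\zeta_n)v\ge-w_n$ and that $(\xi_n,(1-\zeta_n)v)=0$. Therefore
\[
\limsup I_n(v_n)\le\lim I_n((1-\zeta_n)v)=I(v).
\]
Such $v$ are dense in $\{v\in V:v\ge-d\}$, as one sees by considering $t\max\{\varphi,-d\}$ with $\varphi\in C_c^\infty(\Omega)$. Hence $\bar v=v_*$, and the claim follows.

Step 2: \emph{A supersolution for the loads $f_n$.} Let $\varepsilon$ be as in Definition~\ref{def:target}, and let $\bar y=\m(f_d+\varepsilon)$ have gap $\bar w\in C(\overline\Omega)$. For a constant $\delta>0$, put $\hat y=\Gamma^{-1}(\bar w-\delta)$ and $\psi=\Phi(\hat y)$. Then $\hat y-\delta=\psi-\bar w$. By \eqref{eq:gapVI} and \eqref{eq:load} for $\bar y$, this function equals $S(\hat f,\psi)$, where
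\[
\hat f=f_d+\varepsilon+\NN(\bar w-\delta)-\NN(\bar w).
\]
By Assumption~\ref{as:2}(iii), $\hat f\ge f_d$ for small $\delta$. Hence $s:=S(f_d,\psi)\le\hat y-\delta$, and so $\Phi(s+\delta)\le\psi$.

By Step 1, $s_n:=S(f_n,\psi)\to s$ in $H$. Thus $\Phi(s_n+\delta)\le\psi+\delta$ for large $n$, and \eqref{eq:comp} gives
\[
S(f_n,\Phi(s_n+\delta))\le s_n+\delta .
\]
By \eqref{eq:super}, $y_n\le s_n+\delta$, and in the limit $y_d\le\hat y$. Letting $\delta\to0$ yields $y_d\le\bar y$, contrary to the choice of $\varepsilon$.

For the last assertion, take $\zeta_n=\min\{u_n^+/\eta,1\}$ in the case of convergence in $V$, and $\zeta_n=0$ for large $n$ in the case of uniform convergence.
\end{proof}

From now on $N=2$. For $s>0$ define
\[
G_s(x)=\frac1{2\pi}\Big(\log\frac s{|x|}-\frac12+\frac{|x|^2}{2s^2}\Big)\quad\text{if }|x|\le s,\qquad G_s(x)=0\quad\text{otherwise}.
\]
Then $-\Delta G_s=\delta_0-(\pi s^2)^{-1}\mathbf 1_{B_s}$, and $0\le G_s\le\frac1{2\pi}\log(s/|x|)$ in $B_s$. In particular, $\|G_s\|_{L^1}\le Cs^2$ and $\|G_s\|_{L^2}\le Cs$. For $u\in H^2(\Omega)$ and $B_s(x)\subset\Omega$,
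\begin{equation}\label{eq:mean}
u(x)=[u]_{x,s}+\int_{B_s(x)}G_s(x-\cdot)\,(-\Delta u).
\end{equation}

Fix a smooth open set $\Omega'\Subset\Omega$ so large that $L\int_{\Omega\setminus\Omega'}v^2\le\frac12\|v\|_V^2$ for all $v\in V$. For small $r>0$, let
\[
\ell=\log\frac1r,\qquad 4L\rho^2=\frac{2\pi}\ell,\qquad\{x_i\}=\Omega'\cap2\rho\mathbb Z^2 .
\]
There are at most $C\ell$ points $x_i$. The discs $B_\rho(x_i)$ are disjoint and lie in $\Omega$. We call the much smaller discs $B_r(x_i)$ \emph{pins}.

\begin{lem}[\textsc{Pins}]\label{lem:pins}
There are $R,r_0,\delta>0$ such that the pressure
\[
\xi_r=\frac R{\ell r^2}\sum_i\mathbf 1_{B_r(x_i)}
\]
satisfies \eqref{eq:clamp} for all $r<r_0$.
\end{lem}

\begin{proof}
Otherwise there are $R_n\to\infty$, $r_n\to0$ and $v_n\ge0$ with $\|v_n\|_V=K$ and
\[
K^2+\frac{\pi R_n}\ell\sum_i[v_n]_{x_i,r}\le L\|v_n\|_H^2+o(1).
\]
Here $r$, $\ell$, $\rho$ and $x_i$ depend on $n$. We may assume $v_n\rightharpoonup v$ in $V$. Then $K^2\le L\|v\|_H^2$, and $\ell^{-1}\sum_i[v_n]_{x_i,r}\to0$.

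For $\varphi\in C(\overline\Omega)$, put
\[
h_n=\frac{2\pi}\ell\sum_i\varphi(x_i)(G_\rho-G_r)(\cdot-x_i).
\]
Since $2\pi|\nabla(G_\rho-G_r)|\le\min\{|x|/r^2,1/|x|\}$, the Dirichlet integral of $G_\rho-G_r$ is at most $\frac1{2\pi}(\frac14+\log\frac\rho r)\le\frac\ell{2\pi}$. Using $2\pi/\ell=L(2\rho)^2$, we obtain
\[
\limsup\|h_n\|_V^2\le L\int_{\Omega'}\varphi^2 .
\]
Also $\|h_n\|_H\le C/\ell$, so $h_n\rightharpoonup0$ in $V$. Moreover, because $v_n\to v$ in $H$,
\[
(\nabla v_n,\nabla h_n)=\frac{2\pi}\ell\sum_i\varphi(x_i)\big([v_n]_{x_i,r}-[v_n]_{x_i,\rho}\big)\to-L\int_{\Omega'}\varphi v .
\]
Expanding $\|v_n-v+h_n\|_V^2\ge0$ now gives
\[
K^2-\|v\|_V^2\ge L\int_{\Omega'}(2\varphi v-\varphi^2).
\]
Let $\varphi\to v$ in $H$. By the choice of $\Omega'$, we find $K^2\ge\frac12\|v\|_V^2+L\|v\|_H^2$. Together with $K^2\le L\|v\|_H^2$, this is impossible.
\end{proof}

\begin{lem}[\textsc{Two designs}]\label{lem:design}
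For all small $r$ the following hold, with $C$ independent of $r$.
\begin{itemize}
\item[(i)] There is a load $f$ with $\Q(f)=\{y\}$ and
\[
|f|\le Cr^{-2},\qquad\|f\|_H^2\le C\ell r^{-2},\qquad\|y-y_d\|_H^2\le C\ell r^2 .
\]
\item[(ii)] If $f_d\ge\nu+2Ld$, there is a load $f$ with $\Q(f)=\{y\}$ and
\[
\nu\le f\le Cr^{-2},\qquad\|f\|_{L^1}\le C,\qquad\|y-y_d\|_H\le C/\ell .
\]
\end{itemize}
\end{lem}

\begin{proof}
If $w\in\W$ vanishes on the pins, then $\Gamma^{-1}(w)$ solves the QVI with pressure $\xi_r$ and load
\begin{equation}\label{eq:g}
g=\xi_r+\NN(w)+\Delta w .
\end{equation}
By Lemmas~\ref{lem:unique} and~\ref{lem:pins}, $\Q$ is single-valued and Lipschitz on a ball around $g$, uniformly in $r$ and $w$. It remains to choose $w$.

(i) Fix $\chi\in C_c^\infty(B_2)$ with $0\le\chi\le1$ and $\chi=1$ on $B_1$. Put
\[
w=d\Big(1-\sum_i\chi\big((\cdot-x_i)/r\big)\Big),\qquad f=g .
\]
The union of the discs $B_{2r}(x_i)$ has measure at most $C\ell r^2$. On this set, $|w-d|\le C$ and $|f|\le Cr^{-2}$. Outside it, $w=d$ and $|f|\le C$. The claim follows from \eqref{eq:inv}.

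(ii) Here we use logarithmic spikes, whose Laplacian is bounded from one side. Put $d_i=d(x_i)$ and
\[
h=\frac{3\pi}\ell\sum_id_i\,G_\rho(\cdot-x_i).
\]
Then $\|h\|_H\le C/\ell$. For small $r$, and away from the points $x_i$, we have $0\le\Delta h\le2Ld$, because $\Delta h=\frac6\pi Ld_i$ in $B_\rho(x_i)\setminus\{x_i\}$.

Let $4\kappa=\min_{\overline{\Omega'}}d>0$ and $D=\bigcup_iB_{r^{1/3}}(x_i)$. On $B_r(x_i)$ we have $h\ge\frac32d_i-o(1)$, since $|\log\rho|=o(\ell)$. On $B_\rho(x_i)\setminus D$ we have $h\le\frac12d_i$. Thus, for small $r$,
\[
d-h<-\kappa\ \text{ on the pins},\qquad d-h>\kappa\ \text{ on }\textstyle\bigcup_iB_\rho(x_i)\setminus D .
\]
Fix a smooth convex function $\beta$ with $\beta(t)=0$ for $t\le-\kappa$ and $\beta(t)=t$ for $t\ge\kappa$. Define $w=\beta(d-h)$ in $D$ and $w=d-h$ elsewhere. The two formulas agree near $\partial D$. So $w\in\W$, $w$ vanishes on the pins, and $0\le d-w\le h$. In particular, $\|w-d\|_H\le C/\ell$.

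In $D$, outside the pins, $|\nabla h|\le C/r$ and
\[
\Delta w=\beta'(d-h)\,\Delta(d-h)+\beta''(d-h)\,|\nabla(d-h)|^2 .
\]
Hence the load \eqref{eq:g} satisfies $-C\le g\le Cr^{-2}$ in $\Omega$. Since $\int_\Omega\Delta(w-d)=0$ and $\|\xi_r\|_{L^1}\le C$, it is also bounded in $L^1(\Omega)$. Outside $D$, the identity $f_d=\NN(d)+\Delta d$ gives
\[
g=f_d-\Delta h+\NN(w)-\NN(d)\ge\nu-|\NN(w)-\NN(d)| .
\]
Therefore $f=\max\{g,\nu\}$ satisfies
\[
\|f-g\|_H\le L\|w-d\|_H+C|D|^{1/2}\le C/\ell .
\]
For small $r$, the load $f$ lies in the ball around $g$. Its unique solution is within $C/\ell$ of $\Gamma^{-1}(w)$ in $H$, and hence within $C/\ell$ of $y_d$.
\end{proof}

\section{The cost of uniqueness and problem $(\mathbb P)$}\label{sec:cost}

We can now determine the order of the optimal values. The control weight and the control bound enter through the single length scale
\[
\tau=\max\{\lambda^{1/4},F^{-1/2}\}.
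\]

\begin{thm}[\textsc{Cost of uniqueness}]\label{thm:cost}
Let $N=2$, let Assumptions~\ref{as:1} and~\ref{as:2} hold, and let $y_d$ be a regular target. There are $c,C,\tau_0>0$, independent of $\lambda$ and $F$, such that the following hold for $0<\tau<\tau_0$.
\begin{itemize}
\item[(i)] If $y_d$ is not contested, then $j_\pm(\lambda,F)\le\frac\lambda2\|f_d\|_H^2$. The same bound holds for $j_+$ if $f_d\ge\nu$.
\item[(ii)] If $y_d$ is contested, then
\[
c\,\tau^2|\log\tau|\le j_\pm(\lambda,F)\le C\,\tau^2|\log\tau| .
\]
\item[(iii)] If $y_d$ is contested and $f_d\ge\nu+2Ld$, then
\[
\frac c{|\log\tau|^2}\le j_+(\lambda,F)\le\frac C{|\log\tau|^2}.
\]
The lower bound holds for every contested target.
\item[(iv)] If $y_d$ is contested and $f_d\le\nu$, then $j_+(\lambda,F)\ge c$.
\end{itemize}
The upper bounds in (ii) and (iii) are achieved by loads for which the QVI has exactly one solution.
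\end{thm}

\begin{proof}
Step 1: \emph{Upper bounds.} If $y_d$ is not contested, then for every $\varepsilon>0$,
\[
y_d\le\m(f_d+\varepsilon)\le\M(f_d+\varepsilon)\le y_d+\varepsilon A^{-1}1 .
\]
Letting $\varepsilon\to0$ proves (i). For the other bounds, note that $\lambda\le\tau^4$ and $F\ge\tau^{-2}$. In (ii), use Lemma~\ref{lem:design}(i) with $r$ a large fixed multiple of $\tau$. In (iii), use Lemma~\ref{lem:design}(ii) with $r=\sqrt\tau$. In both cases the load is admissible and $J_\lambda$ has the stated bound.

Each lower bound is proved by contradiction. If it fails, there are sequences of parameters $(\lambda,F)$ with $\tau\to0$, and admissible loads $f$, such that $J_\lambda(f)$ divided by the claimed order tends to zero. We omit the index. Passing to a subsequence, either always $F=\tau^{-2}$ or always $\lambda=\tau^4$. Put $u=\m(f)-y_d\in H^2(\Omega)$, so that $u\to0$ in $H$. We show that $u^+\to0$ locally in capacity, which contradicts Lemma~\ref{lem:spikes}. Fix a compact set $E\subset\Omega$ and $\eta>0$. Constants may now depend on $E$ and $\eta$.

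Step 2: \emph{The lower bound in (ii).} Let $s=\varepsilon\tau$, where $\varepsilon>0$ is fixed below. Let $x\in E$ with $u(x)>\eta$. Since $-\Delta u\le f+C$ by \eqref{eq:LS}, formula \eqref{eq:mean} gives
\[
\eta\le Cs^{-1}\|u\|_{L^2(B_s(x))}+\int_{B_s(x)}G_s(x-\cdot)f+Cs^2 .
\]
If $F=\tau^{-2}$, the integral is at most $C\varepsilon^2$, and we choose $\varepsilon$ so that this is less than $\eta/2$. If $\lambda=\tau^4$, the integral is at most $C\varepsilon^2s^{-1}\sqrt\lambda\,\|f\|_{L^2(B_s(x))}$. In either case, for small $\tau$,
\[
\int_{B_s(x)}(u^2+\lambda f^2)\ge c\tau^2 .
\]
A maximal disjoint family of such discs therefore has $k\le CJ_\lambda(f)/\tau^2=o(|\log\tau|)$ members. The concentric discs of radius $2s$ cover $E\cap\{u>\eta\}$. For each of them, take the logarithmic cutoff function that equals one on the disc and vanishes beyond radius $\sqrt s$. The maximum $\zeta$ of these functions satisfies $\|\zeta\|_{H^1}^2\le Ck/|\log s|\to0$, as required.

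Step 3: \emph{A criterion for the remaining cases.} Fix $\theta\in C_c^\infty(\Omega)$ with $0\le\theta\le1$ and $\theta=1$ on $E$. Let $Z=\supp\theta\cap\{u>\eta\}$. It suffices to find functions $\sigma\ge0$ with
\begin{equation}\label{eq:mass}
-\Delta u\le\sigma\qquad\text{and}\qquad\int_Z\sigma\to0 .
\end{equation}
Indeed, let $T(t)=\min\{(t-\eta)^+,\eta\}$, and let $\widehat T$ be its primitive with $\widehat T(0)=0$. Integration by parts gives
\[
\int_\Omega\theta^2|\nabla T(u)|^2=\int_\Omega(-\Delta u)\,\theta^2T(u)+\int_\Omega\widehat T(u)\,\Delta(\theta^2)\le\eta\int_Z\sigma+C\|u\|_{L^1}\to0 .
\]
Thus $\zeta=\theta T(u)/\eta$ tends to zero in $H^1(\Omega)$ and equals one on $E\cap\{u>2\eta\}$. As $\eta$ is arbitrary, this is enough.

Step 4: \emph{The lower bound in (iii).} Write $\ell=|\log\tau|$, so that $\ell\|u\|_H\to0$. In both regimes, $\|f\|_H\le C\tau^{-2}$. Put $C_1=C_0+\|f_d\|_{L^\infty}$ and $\sigma=-\Delta u+C_1$. By \eqref{eq:LS} and $f\ge\nu$, we have $\sigma\ge0$ and $\|\sigma\|_H\le C\tau^{-2}$.

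Let $s=(\varepsilon/\ell)^{1/2}$, where $\varepsilon>0$ is fixed below, and let $x\in Z$. Splitting the integral in \eqref{eq:mean} at radius $\tau^3$, we find
\[
\eta\le Cs^{-1}\|u\|_H+C\tau^3\ell\,\|\sigma\|_H+\frac{3\ell}{2\pi}\int_{B_s(x)}\sigma .
\]
The first two terms tend to zero, uniformly in $x$. So eventually
\[
a(x):=\int_{B_{2s}(x)}\sigma\ge\frac\eta\ell\qquad\text{for all }x\in Z .
\]
On the other hand, test $\sigma=-\Delta u+C_1$ with a cutoff function that equals one on $B_{2s}(x)$ and is supported in $B_{3s}(x)$. This gives
\[
a(x)\le Cs^2+Cs^{-1}\|u\|_{L^2(B_{3s}(x))},
\]
with $C$ independent of $\varepsilon$. Choose $\varepsilon$ so small that $Cs^2\le\eta/(2\ell)$. Then the first term is at most $a(x)/2$, and
\[
a(x)\le\frac\ell\eta\,a(x)^2\le C\ell^2\|u\|_{L^2(B_{3s}(x))}^2 .
\]
Take a maximal disjoint family of discs $B_s(x)$ with $x\in Z$. The discs $B_{2s}(x)$ cover $Z$, and the discs $B_{3s}(x)$ have bounded overlap. Summation yields $\int_Z\sigma\le C\ell^2\|u\|_H^2\to0$, which is \eqref{eq:mass}.

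Step 5: \emph{Proof of (iv).} Let $w$ be the gap of $\m(f)$. Almost everywhere on $\{w>0\}$ we have $-\Delta u=f-f_d\ge0$, and on $\{w=0\}$ we have $-\Delta u=\NN(w)-f_d\ge-C_1$. Hence
\[
\sigma:=-\Delta u+C_1\mathbf 1_{\{w=0\}}\ge0 .
\]
Since $w\to d$ in $H$ and $d>0$, we have $|\{w=0\}|\to0$. So $\sigma\to0$ in the sense of distributions. As $\sigma\ge0$, this implies \eqref{eq:mass}.
\end{proof}

For a contested target, then, cheap control alone does not make the first two terms of \eqref{eq:J} small: the bound $F$ must grow as well. To reach an accuracy $\varepsilon$ in $H$ with loads $f\ge\nu$, a peak load of at least $\exp(c/\varepsilon)$ is needed. If suction is allowed, a peak load of order $\varepsilon^{-2}|\log\varepsilon|$ is enough.

\subsection{Application to thermoforming}

By Proposition~\ref{prop:thermo}, Theorems~\ref{thm:control} and~\ref{thm:rigid} apply to \eqref{eq:thermo}, and so does Theorem~\ref{thm:cost} when $N=2$. It remains to see that contested targets occur. They do so for the heat transfer law of \cite{AHR20} and a uniform load.

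\begin{prop}\label{prop:example}
Let $N=2$, $\nu>0$ and $\gamma(t)=\min\{1,(1-t)^+\}$. There are data $\alpha$ and $\Phi_0\ge\frac12$ in \eqref{eq:thermo} that admit a contested target with constant gap $d$ and constant load $f_d\ge\nu+2Ld$.
\end{prop}

\begin{proof}
Let $e_0=A^{-1}1$. For $P>0$, and $\alpha$ to be chosen, put
\[
y_d=Pe_0,\qquad\Phi_0=y_d+\tfrac12-\tfrac12\alpha .
\]
Then $z\equiv\frac12$ solves \eqref{eq:thermo} for $y=y_d$. So $y_d$ is regular, with $d\equiv\frac12$ and $f_d\equiv P$.

Since $B^{-1}:H\to L^\infty(\Omega)$ is bounded, there is $\kappa>0$ such that $B^{-1}g\le\frac14$ whenever $0\le g\le1$ and $|\{g>0\}|\le2\kappa$. Fix discs $D'\Subset D\Subset\Omega$ with $|D|\le\kappa$. Let $\alpha=\Lambda\alpha_0$, where $\Lambda>2$, $0\le\alpha_0\in C_c^\infty(D)$ and $\alpha_0=1$ on $D'$. Define
\[
s=S\big(P+1,\Phi_0+\tfrac14\alpha\big),\qquad v=(P+1)e_0-s .
\]
The function $v\in V$ is superharmonic, and $v\ge\frac\Lambda4-\frac12$ on $D'$. Hence $v\ge(\frac\Lambda4-\frac12)e$, where $e>0$ is the capacitary potential of $\overline{D'}$ in $\Omega$.

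Outside $D$ we have $\Gamma(s)=\Phi_0-s=\frac12-e_0+v$. For large $\Lambda$, independent of $P$, it follows that $\Gamma(s)\ge1$ outside a set of measure at most $2\kappa$. The temperature $B^{-1}\gamma(\Gamma(s))$ is then at most $\frac14$, and so $\Phi(s)\le\Phi_0+\frac14\alpha$. Thus $s$ is a supersolution for the load $P+1$, and
\[
\m(P+1)\le s\le y_d+\tfrac12-\tfrac\Lambda4<y_d\qquad\text{on }D' .
\]
So $y_d$ is contested. Finally, $L$ does not depend on $P$. We choose $P$ so large that $P\ge\nu+L$ and $y_d\ge\alpha/2$.
\end{proof}

In this example $\m(P)\ne\M(P)$. By Theorem~\ref{thm:rigid}, at least one of the extremal solution maps is discontinuous on $\mathcal U$. Nevertheless, by Theorem~\ref{thm:cost}, positive loads produce a unique solution arbitrarily close to $y_d$, and $j_+(\lambda,\infty)$ has the exact order $|\log\lambda|^{-2}$.

\section{Conclusion}

For bounded increasing obstacle maps, injectivity of $\Phi-\mathrm{Id}$ decides whether the load can steer the solution set to every feasible state, for all admissible shifts of the obstacle. For maps that depend regularly on the gap, uniqueness itself can be enforced, and in two dimensions we have found the order of its cost for regular contested targets. We have not determined the leading constants in Theorem~\ref{thm:cost}, the rates in other dimensions, or the exact margin $f_d-\nu$ that makes a contested target enforceable by positive loads.

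\end{document}
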